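\documentclass{article}
\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newcommand{\DS}{\mathcal{DS}}

\begin{document}

\title{Modes of broadly discrete stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every stable density has one mode, but a Poisson mixture of a real-valued stable density can have several. Here, we ask how many. For each index $\alpha\in(0,2)$, we show that the number of modes of a broadly discrete stable (mixed Poisson-stable) distribution has a finite maximum $M(\alpha)\geq 3$ over the other two parameters. The maximum diverges at both ends of the index range. It is asymptotic to $\kappa/(2-\alpha)$ as $\alpha\uparrow2$, with an explicit constant $\kappa\approx5.45$, and to $\log(1/\alpha)/(2\log\log(1/\alpha))$ as $\alpha\downarrow0$. We also find the exact number of modes when $\alpha<2$ and the ratio of the first two probabilities are fixed and the dilation parameter is large in absolute value. Finally, for $\alpha\leq(11-\sqrt{57})/4$, a member of the family is unimodal unless its mass function has a strict local minimum at one. This criterion fails for every larger index.
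\end{abstract}

\tableofcontents

\section{Introduction}

Stable distributions on the real line are unimodal \cite{yamazato}, and so are the strictly discrete stable distributions of \cite{svh}, in which scaling is replaced by binomial thinning. The discrete family was enlarged independently by Townes \cite{townes25} and Aldridge \cite{aldridge}, who allowed Poisson translations and obtained count distributions for every index $\alpha\in(0,2]$. These \textit{broadly discrete stable} distributions are Poisson mixtures of maximally skewed stable laws. A Poisson mixture of a nonnegative unimodal density is unimodal \cite{holgate}, but here the mixing variable may be negative \cite{townes24}, and the conclusion can fail. For example, the case $\alpha=2$ is the Hermite family \cite{kemp}, which includes twice a Poisson variable and hence a distribution with infinitely many modes. The closest earlier result is Proposition 4.2 of \cite{townes25}. It identifies the discretely self-decomposable members of the family, which are unimodal by \cite{svh}. Outside of this subfamily, multiple modes were observed numerically in \cite{townes25}.

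This raises a question that, as far as we know, has not been considered: how many modes can a discrete stable distribution of a given index have? Convergence to a stable law at large scale does not settle it, because modes may lie far out in the tails. Nor does the unimodality theorem of \cite{or} for high convolution powers, which concerns distributions of finite support.

We prove that for $\alpha<2$ the number of modes has a finite maximum $M(\alpha)$, and we determine its asymptotic behavior at both ends of the index range (Theorem \ref{thm:max}). The divergence at $\alpha=2$ is inherited from the Hermite family. The divergence at $\alpha=0$ has a different source, namely the oscillation of the derangement probabilities around $1/e$. We also count the modes exactly for fixed $\alpha<2$, fixed $\Pr(X=1)/\Pr(X=0)$, and large dilation (Theorem \ref{thm:large}). Finally, we give a necessary and sufficient condition for unimodality that is valid precisely when $\alpha\leq(11-\sqrt{57})/4\approx0.8625$ (Theorem \ref{thm:unimodal}). These results show that the unimodal subfamily is much larger than the self-decomposable one.

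\section{Preliminaries}

We abbreviate probability generating function as PGF and probability mass function as PMF. For a count variable $X$ we write $p_n=\Pr(X=n)$ and $d_n=p_n-p_{n-1}$, with $p_n=0$ for $n<0$. The symbols $c$ and $C$ without subscripts are positive constants that may change from line to line.

\subsection{The discrete stable family}

\begin{definition}\cite{townes25,aldridge}
\label{def:ds}
For $\alpha\in(0,2]$, the distribution $\DS(\alpha,\gamma,\delta)$ has PGF
\[
G(z)=
\begin{cases}
\exp\big(\delta(z-1)+\gamma(1-z)^\alpha\big) & \alpha\neq1\\
\exp\big(\delta(z-1)+\gamma(1-z)\log(1-z)\big) & \alpha=1,
\end{cases}
\]
where $\gamma<0$ if $\alpha<1$, $\gamma>0$ if $\alpha\geq1$, and $\delta\geq\alpha\gamma$.
\end{definition}

Throughout, ``discrete stable'' refers to this family, and $\DS(\alpha)$ to its members of index $\alpha$. We have left out the Poisson case $\gamma=0$, which is unimodal. It is convenient to use the parameters
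\[
\eps=2-\alpha,\qquad a=\delta-\alpha\gamma,\qquad
b=\begin{cases}\alpha(\alpha-1)\gamma & \alpha\neq1\\ \gamma & \alpha=1.\end{cases}
\]
The constraints become $a\geq0$ and $b>0$, and the self-decomposability condition of \cite{townes25} becomes $a\geq b$. Expanding $G'(z)/G(z)=\sum_{k\geq0}r_kz^k$ gives
\[
r_0=a,\qquad r_k=bu_k,\qquad u_k=\prod_{j=2}^k\Big(1-\frac{\alpha}{j}\Big)\quad(k\geq1).
\]
For $k\geq1$ let $R_k=r_1+\dots+r_k$ and $\mu_k=r_k-r_{k+1}=\alpha r_k/(k+1)$. Set $R_0=0$. The product formula yields, for $k\geq1$,
\begin{gather}
r_{k+1}\geq\frac{\eps}{2}r_k,\qquad \mu_{k+1}\geq\frac{\eps}{3}\mu_k,\qquad \sum_{j\geq k}\mu_j=r_k,\label{eq:ratios}\\
(\alpha-1)R_k=b-(k+1)r_{k+1},\qquad u_k\leq4k^{-\alpha}.\label{eq:R}
\end{gather}
Also $u_k\geq k^{-\alpha}$ when $\alpha\leq1$, and $u_k\sim k^{-\alpha}/\Gamma(2-\alpha)$ for fixed $\alpha<2$. For $k\geq2$,
\begin{equation}
\label{eq:u}
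k(k-1)u_k=\eps\prod_{j=1}^{k-2}\Big(1+\frac{\eps}{j}\Big)\in\big[\eps,\ \eps(ek)^\eps\big].
\end{equation}

\subsection{Recursions}

Comparing coefficients in $G'(z)=G(z)\sum_kr_kz^k$ gives the usual compound Poisson recursion
\begin{equation}
\label{eq:rec-p}
(n+1)p_{n+1}=\sum_{k=0}^nr_kp_{n-k}.
\end{equation}
In particular $a=p_1/p_0$. Taking differences and then summing by parts,
\begin{align}
(n+1)d_{n+1}&=\sum_{k=0}^n(r_k-1)d_{n-k}\label{eq:rec-d}\\
&=ad_n-p_n+S_{n-1},\qquad\text{where } S_i=\sum_{j\geq1}\mu_j(p_i-p_{i-j}).\label{eq:rec-S}
\end{align}
Dropping the terms $-\mu_jp_{n-1-j}$ with $j>L$ shows that, for every $L\geq0$,
\begin{equation}
\label{eq:trunc}
(n+1)d_{n+1}\leq ad_n-p_n+r_{L+1}p_{n-1}+\sum_{k=1}^L(r_k-r_{L+1})d_{n-k}.
\end{equation}

\subsection{Modes and Poisson translation}

\begin{definition}
A \textit{mode} is an interval of integers $\{i,\dots,j\}$, possibly a single point, such that $p_{i-1}<p_i=\dots=p_j>p_{j+1}$. We write $\nu(\alpha,a,b)$ for the number of modes and define
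\[M(\alpha)=\sup_{a\geq0,\ b>0}\nu(\alpha,a,b).\]
\end{definition}
After discarding zeros, the sequence $(d_n)$ changes sign $2\nu-1$ times.

\begin{lemma}
\label{lem:translation}
$\nu(\alpha,a,b)$ is nonincreasing in $a$. Hence $M(\alpha)=\sup_b\nu(\alpha,0,b)$.
\end{lemma}
\begin{proof}
This is the classical variation diminishing property \cite{karlin}. Increasing $a$ by $\lambda$ multiplies $\sum_nd_nz^n$ by a positive multiple of $e^{\lambda z}=\lim_k(1+\lambda z/k)^k$. Neither multiplication by $1+\lambda z/k$ nor a coefficientwise limit can increase the number of sign changes.
\end{proof}

\subsection{Shape of stable densities}

A stable density $g$ is smooth, and it is positive and real analytic on the interior $I$ of its support \cite{zolotarev}. By Corollary 1.3 of \cite{kwasnicki} it is bell-shaped: each derivative $g^{(k)}$ tends to zero at $\pm\infty$ and changes sign exactly $k$ times.

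\begin{lemma}
\label{lem:stable}
The mode $x_0$ of $g$ is the only zero of $g'$ in $I$, and $g''(x_0)<0$.
\end{lemma}
\begin{proof}
If $g^{(k)}$ has $j$ distinct zeros in $I$, then $g^{(k+1)}$ changes sign in each of the $j+1$ intervals into which they divide $I$. A second zero of $g'$ would therefore give $g''$ three sign changes. If $g''(x_0)=0$, then $g''$ would have three zeros and $g'''$ four sign changes.
\end{proof}

\section{Unimodality}

\subsection{Distributions with a mode at zero}

\begin{proposition}
\label{prop:monotone}
Let $\alpha\in(0,2]$. If $a\leq1$ and $b\leq a(2-a)$, the PMF is nonincreasing. If $a<1$ and $b>a(2-a)$, then $p_0>p_1<p_2$ and the distribution is not unimodal.
\end{proposition}
\begin{proof}
The second claim follows from $p_1=ap_0$ and $p_2=(a^2+b)p_0/2$. For the first, suppose $p_0\geq\dots\geq p_n$ with $n\geq1$. Equation \ref{eq:trunc} with $L=n-1$ gives
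\[(n+1)d_{n+1}\leq(r_n-a)p_{n-1}-(1-a)p_n.\]
If $r_n\leq a$, this is nonpositive. Otherwise $r_0,\dots,r_{n-1}\geq a$, so $p_n\geq ap_{n-1}$ by Equation \ref{eq:rec-p}. Since $r_n-a\leq b-a\leq a(1-a)$, we again have $d_{n+1}\leq0$.
\end{proof}

\subsection{The critical index}

We now determine when a dip at $n=1$ is the only obstruction to unimodality.

\begin{theorem} \textit{Exact unimodality region}
\label{thm:unimodal}

Let $\alpha_0=(11-\sqrt{57})/4$. For $\alpha\leq\alpha_0$, a $\DS(\alpha)$ distribution is unimodal if and only if
\[a\geq1\qquad\text{or}\qquad b\leq a(2-a).\]
For every $\alpha\in(\alpha_0,2]$, some $\DS(\alpha)$ distribution with $a=1$ is not unimodal.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:monotone} and Lemma \ref{lem:translation}, we need only consider $a=1$ and $b>1$. Put $c_k=r_k-1$, so that $c_0=0$, $c_1>0$, and $c_1\geq c_2\geq\cdots$. Equation \ref{eq:rec-d} gives
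\[
d_1=0,\qquad d_2=\frac{c_1}{2}p_0,\qquad d_3=\frac{c_2}{3}p_0,\qquad d_4=\frac{c_1^2/2+c_3}{4}p_0.
\]
Note that $\alpha\leq\alpha_0$ is equivalent to $2\eps^2+3\eps\geq6$.

\textbf{Case of} $\alpha>\alpha_0$. For $\alpha<2$ and $b=2/\eps$ we have $c_2=0$ and
\[c_1^2/2+c_3=\alpha(6-3\eps-2\eps^2)/(6\eps^2)>0.\]
A slightly smaller $b$ then gives $d_2>0$, $d_3<0$, $d_4>0$. For $\alpha=2$ the same signs occur at $b=3$.

\textbf{Case of} $\alpha\leq\alpha_0$. Let $n\geq2$ be the first index with $d_{n+1}<0$, and put $q_j=d_{n-j}\geq0$ for $1\leq j\leq n$. By Equation \ref{eq:rec-d},
\begin{equation}
\label{eq:first-descent}
\sum_jc_jq_j<0,\qquad nd_n=\sum_jc_{j-1}q_j.
\end{equation}
We first show that $n\geq A(b-1)$, where $A=3/\eps$. Equation \ref{eq:rec-p} reads $(n+1)p_{n+1}=p_n+\sum_jR_jq_j$. Since $p_{n+1}<p_n$,
\[\sum_jR_jq_j<np_n=np_{n-1}+nd_n=\sum_j(n+c_{j-1})q_j.\]
Adding $A+1$ times the inequality in Equation \ref{eq:first-descent}, we find a $j$ with
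\[n>R_j-c_{j-1}+(A+1)c_j.\]
If $j=1$, the right side exceeds $A(b-1)$. If $j\geq2$, it equals $bT_j-A$, where $T_j=u_1+\dots+u_{j-2}+(A+2)u_j$. So it suffices to check that $T_j\geq A$. For $j=2$ this is exactly $2\eps^2+3\eps\geq6$. For $j\geq3$ we use $\eps>9/8$, $u_k\geq1/k$, and $u_j\geq\eps/j$ (Equation \ref{eq:u}) to obtain
\[T_j\geq\sum_{k=1}^{j-2}\frac1k+\frac5j\geq\frac83>A.\]
The middle inequality holds because its left side increases with $j$.

Next we show that the first descent is followed by another. Let $w=c_1/n$, so that $w\leq\eps/3$. For $j\geq2$, Equation \ref{eq:ratios} gives
\[c_{j+1}+wc_{j-1}-(1+w)c_j=w\mu_{j-1}-\mu_j\leq0.\]
The left side is also nonpositive for $j=1$. Hence
\[(n+2)d_{n+2}=c_1d_n+\sum_jc_{j+1}q_j=\sum_j(c_{j+1}+wc_{j-1})q_j\leq(1+w)\sum_jc_jq_j<0.\]

The last step adapts the argument of \cite{svh}, which goes back to \cite{wolfe}. Suppose $d_{n+1},\dots,d_{n+k}\leq0$ for some $k\geq1$, and consider
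\[(n+k+2)d_{n+k+2}=\sum_{i=0}^{n+k}c_{n+k+1-i}\,d_i.\]
If $c_k\geq0$, the terms with $i>n$ are nonpositive, and the others sum to at most $\sum_{i\leq n}c_{n+1-i}d_i=(n+2)d_{n+2}<0$. If $c_k<0$, each term is at most $c_kd_i$, so the sum is at most $c_kp_{n+k}\leq0$. By induction the PMF is nonincreasing from $n$ onward.
\end{proof}

\section{The number of modes}

From now on $\alpha<2$.

\subsection{Monotone stretches}

The next three lemmas exclude modes from long intervals. We call $n\geq1$ a \textit{double record} if $p_n\geq p_{n-1}\geq p_i$ for all $i<n$.

\begin{lemma}
\label{lem:ascent}
Let $a\leq1$, let $n_0$ be a double record, and let $n\geq n_0$ be the first index with $p_{n+1}\leq p_n$. Put $\rho=1-3/(\eps n)$. Then for every $K\geq1$,
\[\rho\, r_n\leq1,\qquad \rho\, R_K\leq n+(K+1)/\alpha.\]
\end{lemma}
\begin{proof}
The index $n$ is also a double record, so every term of $S_{n-1}$ is nonnegative. Equation \ref{eq:rec-S} gives $S_{n-1}\leq p_n$. Using it once more with $ad_{n-1}\leq p_{n-1}$, and then Equation \ref{eq:ratios},
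\[nd_n\leq S_{n-2}\leq\sum_{j\geq1}\mu_j(p_{n-1}-p_{n-2-j})\leq\frac3\eps S_{n-1}\leq\frac3\eps p_n.\]
Thus $p_{n-1}\geq\rho p_n$. The terms of $S_{n-1}$ with $j\geq n$ sum to $r_np_{n-1}$, which proves the first inequality. The second follows from $r_k=(k+1)\mu_k/\alpha$, since
\[np_n\geq\sum_{k=1}^Kr_kp_{n-1-k}\geq R_Kp_{n-1}-\frac{K+1}{\alpha}S_{n-1}.\qedhere\]
\end{proof}

\begin{lemma}
\label{lem:descent}
Let $n>L\geq1$. If $p_{n-L-1}\geq\dots\geq p_n$ and $R_L\geq nr_{L+1}$, then the PMF is nonincreasing from $n-L-1$ onward.
\end{lemma}
\begin{proof}
Equation \ref{eq:rec-p} gives $np_n\geq R_Lp_{n-1}\geq nr_{L+1}p_{n-1}$, so $d_{n+1}\leq0$ by Equation \ref{eq:trunc}. Since $R_{L+1}\geq(n+1)r_{L+1}\geq(n+1)r_{L+2}$, the hypotheses now hold for $n+1$ and $L+1$.
\end{proof}

\begin{lemma}
\label{lem:tail}
Let $a=0$. Choose integers $L\geq1$ and $N>\max(L,R_L)$ with $r_{L+1}\leq\eps/8$. Then $d_{n+1}<0$ for every $n\geq N$ such that
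\[2n^4(R_L/N)^{(n-N)/(L+1)}<\eps.\]
\end{lemma}
\begin{proof}
Equations \ref{eq:ratios} and \ref{eq:rec-p} give $np_n\geq(\eps/2)(n-1)p_{n-1}$, so $r_{L+1}p_{n-1}\leq p_n/2$ for $n\geq2$. With $d_i^+=\max(d_i,0)$, Equation \ref{eq:trunc} then implies
\[(n+1)d_{n+1}\leq R_L\max_{1\leq k\leq L}d_{n-k}^+-p_n/2\qquad(n\geq N).\]
Let $q=R_L/N$ and $P=\max_{1\leq i\leq N}p_i$. By induction, $d_i^+\leq Pq^{(i-N)/(L+1)}$ for all $i\geq1$. Substituting this back,
\[(n+1)d_{n+1}\leq NPq^{(n-N)/(L+1)}-p_n/2.\]
Finally, let $F=p_0+\dots+p_{n-2}$. Equation \ref{eq:rec-p} shows that $p_i\leq bF$ for $1\leq i\leq n$, and that $np_n\geq r_{n-1}F\geq b\eps F/n^2$. Hence $NP\leq n^4p_n/\eps$, and the claim follows.
\end{proof}

\subsection{Large dilation}

For large $b$, the scale and center of the distribution are
\[
\sigma=b^{1/\alpha},\qquad
m=\begin{cases}0&\alpha<1\\ b\log b&\alpha=1\\ b/(\alpha-1)&\alpha>1.\end{cases}
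\]
Suppose $b\to\infty$ and either $\alpha\geq1$ is fixed or $\alpha\uparrow2$. By Equation \ref{eq:R}, or by $r_k=b/k$ when $\alpha=1$,
\begin{equation}
\label{eq:center}
\sigma=o(m),\qquad R_K=m+O(\sigma)\quad\text{whenever }K\asymp\sigma.
\end{equation}

\begin{lemma}
\label{lem:bulk}
Let $b\to\infty$ along a sequence of parameters for which either
\begin{enumerate}[label=(\roman*)]
\item $\alpha<2$ and $a\leq1$ are fixed, or
\item $a=0$, $\alpha\uparrow2$, and $b\geq\eps^{-6/5}$.
\end{enumerate}
Fix $x$, positive and sufficiently small if $\alpha<1$, and sufficiently negative otherwise. Then eventually the PMF on $[m+x\sigma,\infty)$ is first strictly increasing and then nonincreasing.
\end{lemma}
\begin{proof}
We begin with a local limit theorem. In case (i), the logarithm of the characteristic function $G(e^{is/\sigma})e^{-ism/\sigma}$ tends to $(-is)^\alpha/(\alpha(\alpha-1))$ if $\alpha\neq1$, and to $is-is\log(-is)$ if $\alpha=1$. In case (ii), $m/\sigma^2$ is bounded, and it suffices to work along subsequences on which it has a limit $v$. The logarithm then tends to $-(1+v)s^2/2$. In each case the limit law has a stable density $g$.

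To obtain domination, we use
\[-\log|G(e^{i\theta})|=\sum_{k\geq1}\frac{r_{k-1}}{k}(1-\cos k\theta).\]
For $0<|\theta|\leq\pi/2$ and $J=\lfloor\pi/|\theta|\rfloor-1$, this is at least
\[\frac{2b\theta^2}{\pi^2}\sum_{k=1}^Jku_k=\frac{2b\theta^2}{\pi^2}\prod_{j=1}^{J-1}\Big(1+\frac\eps j\Big)\geq cb|\theta|^\alpha,\]
with $c$ absolute. For $\pi/2\leq|\theta|\leq\pi$, the terms $k=2,3$ contribute at least $cb\eps$. In both cases $b\eps\geq b^{1/6}$ eventually, so $\sigma^3e^{-cb\eps}\to0$. Fourier inversion of $(1-e^{i\theta})^jG(e^{i\theta})$ for $j=1,2$ and dominated convergence now give, uniformly in $n$,
\[\sigma^2d_n=g'\Big(\frac{n-m}{\sigma}\Big)+o(1),\qquad \sigma^3(d_n-d_{n-1})=g''\Big(\frac{n-m}{\sigma}\Big)+o(1).\]

The point $x$ lies in the interior of the support of $g$, to the left of its mode $x_0$. Fix $C>x_0+1$. By Lemma \ref{lem:stable}, on $[m+x\sigma,m+C\sigma]$ the sequence $d_n$ is eventually positive and then negative, with at most one zero in between. The change occurs at $m+(x_0+o(1))\sigma$.

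It remains to apply Lemma \ref{lem:descent} with $n=\lfloor m+C\sigma\rfloor$, $L=\lfloor(C-x_0-1)\sigma\rfloor$, and $C$ large. If $\alpha\geq1$, then $R_L/n\to1$ by Equation \ref{eq:center}, while $r_{L+1}\leq4(C-x_0-1)^{-\alpha}\leq1/2$. If $\alpha<1$, Equation \ref{eq:R} gives
\[\frac{R_L}{nr_{L+1}}\to\frac{C-x_0-1}{(1-\alpha)C}>1.\qedhere\]
\end{proof}

\begin{theorem} \textit{Modes at large dilation}
\label{thm:large}

Fix $\alpha\in(0,2)$ and $a\geq0$, and let $b$ be sufficiently large. If $a\geq1$, the distribution is unimodal. If $a<1$, then
\[\nu(\alpha,a,b)=2+\left\lfloor\frac{3(1-a)}{2-\alpha}\right\rfloor.\]
In that case the modes are the even integers $0,2,\dots,2\lfloor3(1-a)/(2-\alpha)\rfloor$ and one further mode, which tends to infinity with $b$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:translation} we may assume $a\leq1$. Write $G(z)=p_0\exp\big(az+bz^2h(z)/2\big)$, where
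\[h(z)=1+\frac\eps3z+\frac{\eps(1+\eps)}{12}z^2+\frac{\eps(1+\eps)(2+\eps)}{60}z^3+\cdots.\]
Each $p_n/p_0$ is a polynomial in $b$, and for fixed $j$,
\begin{equation}
\label{eq:poly}
\frac{p_{2j}}{p_0}=\frac{(b/2)^j}{j!}+O(b^{j-1}),\qquad
\frac{p_{2j+1}}{p_0}=\Big(a+\frac{j\eps}{3}\Big)\frac{(b/2)^j}{j!}+O(b^{j-1}).
\end{equation}
Thus for large $b$ we have $d_{2j}>0$, and $d_{2j+1}$ has the sign of $a+j\eps/3-1$ unless this number vanishes. If it vanishes for $j=0$, then $p_0=p_1<p_2$. If it vanishes for some $j\geq1$, the coefficient of $(b/2)^{j-1}/(j-1)!$ in $d_{2j+1}/p_0$ is the coefficient of $z^3$ in $(1-z)e^{az}h(z)^{j-1}$. This equals
\[-\frac13+\frac\eps6-\frac{\eps^3}{162}+(j-1)\Big(\frac{\eps}{30}-\frac{\eps^2}{180}-\frac{13\eps^3}{1620}\Big).\]
It is negative for $j=1$. For $j\geq2$ we have $\eps\leq3/2$ and $(j-1)\eps\leq3-\eps$, so it is less than $(4\eps-7)/30<0$.

Fix an odd $n_0>1+6/\eps$. We have shown that the modes below $n_0$ are the stated even integers if $a<1$, and that there are none if $a=1$. By Equation \ref{eq:poly}, $n_0$ is a double record for large $b$. Let $n$ and $\rho\geq1/2$ be as in Lemma \ref{lem:ascent}.

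\textbf{Case of} $\alpha<1$. Take $K=\lceil\eta\sigma\rceil$, so that $R_K\sim\eta^{1-\alpha}\sigma/\big((1-\alpha)\Gamma(2-\alpha)\big)$. For small fixed $\eta$ we obtain $n\geq R_K/2-(K+1)/\alpha\geq c\sigma$.

\textbf{Case of} $\alpha\geq1$. Take $K=\lceil\sigma\rceil$. By Equation \ref{eq:center}, eventually $n\geq m/3$. Then $(1-\rho)R_K=O(1)$, and so $n\geq m-O(\sigma)$.

In both cases the PMF increases strictly from $n_0$ until it has entered the range covered by Lemma \ref{lem:bulk}. Hence there is exactly one further mode.
\end{proof}

Combining the case $a=1$ with Lemma \ref{lem:translation} and Proposition \ref{prop:monotone} gives

\begin{corollary}
For each $\alpha<2$ there is a $\gamma_0$ such that, whenever $|\gamma|\geq\gamma_0$, the $\DS(\alpha,\gamma,\delta)$ distribution is unimodal if and only if $\delta\geq\alpha\gamma+1$.
\end{corollary}

Starting from the boundary $a=0$, a Poisson translation by one therefore suffices for unimodality at large dilation. Self-decomposability requires a translation by $b$.

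\subsection{The maximal number of modes}

\begin{theorem} \textit{Maximal number of modes}
\label{thm:max}

For every $\alpha\in(0,2)$,
\[2+\left\lfloor\frac{3}{2-\alpha}\right\rfloor\leq M(\alpha)<\infty.\]
Furthermore,
\[M(\alpha)\sim\frac{\log(1/\alpha)}{2\log\log(1/\alpha)}\quad\text{as }\alpha\downarrow0,\qquad
M(\alpha)\sim\frac{\kappa}{2-\alpha}\quad\text{as }\alpha\uparrow2,\]
where
\[\kappa=\min_{0<z<1}\ \frac{\log(1+z)-\log(1-z)}{(1+z)^2\log(1+z)-(1-z)^2\log(1-z)-2z}.\]
\end{theorem}

The proof is given in Appendix \ref{sec:proof}. Numerically $\kappa\approx5.45$, with the minimum near $z=0.90$. Since $\kappa>3$, for $\alpha$ near two the maximum is not reached at large dilation. It is approached when $a=0$ and $b$ is slightly below $2\kappa/(2-\alpha)$. For $\alpha$ near zero it is approached when $a=0$ and $b=1$. There $G(z)/p_0$ tends to $e^{-z}/(1-z)$, whose $n$th coefficient is the probability that a random permutation of $n$ objects has no fixed point.

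\section{Discussion}

We have shown that every index $\alpha<2$ admits a discrete stable distribution with at least three modes, and that only the Hermite index admits arbitrarily many. The extra modes in Theorems \ref{thm:large} and \ref{thm:max} reflect a preference for even counts. In the mixture formula $p_n=\E[Z^ne^{-Z}]/n!$, this comes from the negative values of the stable variable $Z$. Our count ignores the heights of the modes. Those at small even integers in Theorem \ref{thm:large} have probability exponentially small in $b$, so they are visible only on a logarithmic scale.

Two questions are left open. We have not found the exact value of $M(\alpha)$ at any individual index $\alpha<2$. For $\alpha>\alpha_0$, we have also not located the boundary of the unimodal region when $1\leq a<b$, except for large $b$ and $\alpha<2$. By Lemma \ref{lem:translation}, it is described by a single threshold in $a$ for each $b$.

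\appendix
\section{Proof of Theorem \ref{thm:max}}
\label{sec:proof}

By Lemma \ref{lem:translation} we may take $a=0$ throughout.

\subsection{Fixed index}

Theorem \ref{thm:large} gives $\nu=2+\lfloor3/\eps\rfloor$ for all $b$ greater than some $B$. For $b\leq B$, the integers $L$ and $N$ in Lemma \ref{lem:tail} can be chosen independently of $b$ with $R_L/N\leq1/2$. All modes then lie in a bounded interval that does not depend on $b$. Hence $M(\alpha)$ is finite.

\subsection{Index tending to zero}

Let $\ell=\log(1/\alpha)/\log\log(1/\alpha)$. In this subsection $\alpha$ is small and all constants are absolute.

\subsubsection{Lower bound}

Take $b=1$. Then $r_k\leq1$, so $p_n\leq p_0$ for all $n$ by Equation \ref{eq:rec-p}. Equation \ref{eq:rec-S} becomes
\[(n+1)d_{n+1}+d_n=-\sum_{j=1}^{n-1}\mu_jp_{n-1-j}.\]
Since $\mu_j\leq\alpha$, the numbers $e_n=n!\,d_n/p_0$ satisfy $e_0=1$ and $|e_{n+1}+e_n|\leq\alpha\, n\cdot n!$. Summing gives $|e_n-(-1)^n|\leq\alpha(n!-1)$. Thus $d_n$ has sign $(-1)^n$ as long as $n!\leq1/\alpha$. By Stirling's formula there are at least $(1+o(1))\ell/2$ modes.

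\subsubsection{Upper bound for \texorpdfstring{$b\leq3/2$}{b <= 3/2}}

Here $\delta=-b/(1-\alpha)$ and $G(z)=p_0e^{w(z)}$, where
\[w(z)=\delta z+\delta\,\frac{(1-z)^\alpha-1}{\alpha}.\]
This function is analytic off $[1,\infty)$ and continuous up to each side of the cut. Since $\alpha\log\ell\to0$, we have $|w(z)|\leq Cb(1+|z|)$ whenever $1\leq|1-z|\leq\ell+2$. Apply Cauchy's formula to $(1-z)(e^{w(z)}-1)$ on the disk of radius $1+\ell$ slit along $[1,1+\ell]$. For $n\geq2$ this gives
\[\frac{d_n}{p_0}=-\frac1\pi\int_0^\ell\frac{f(y)}{(1+y)^{n+1}}\,dy+E_n,\qquad|E_n|\leq be^{C\ell}\ell^{-n},\]
where
\[f(y)=y\,\big|e^{w(1+y+i0)}\big|\sin(\pi\beta y^\alpha),\qquad\beta=\frac{b\sin\pi\alpha}{\pi\alpha(1-\alpha)}\sim b.\]
Let $y_0=\beta^{-1/\alpha}$. On $(0,\ell]$ we have $\beta y^\alpha<7/4$, so $(y_0-y)f(y)\geq0$. Moreover,
\begin{equation}
\label{eq:cut}
\frac{d_n-(1+y_0)d_{n+1}}{p_0}=\frac1\pi\int_0^\ell\frac{(y_0-y)f(y)}{(1+y)^{n+2}}\,dy+E_n-(1+y_0)E_{n+1}.
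\end{equation}
Restrict the integral to $[1,2]$ if $y_0\geq3$, and to $[5,6]$ otherwise. On this interval $|y_0-y|\geq(1+y_0)/4$ and $|e^w|\geq c$. The number $v=\beta y^\alpha=(y/y_0)^\alpha$ satisfies $v\geq b/2$ and $|v-1|\geq c\alpha$, so $|\sin\pi v|\geq cv|v-1|\geq c\alpha b$. The right side of Equation \ref{eq:cut} is therefore at least
\[b(1+y_0)\big(c\alpha7^{-n}-2e^{C\ell}\ell^{-n}\big).\]
For fixed $\eta>0$ and small $\alpha$, this is positive for all $n\geq(1+\eta)\ell$. In that range $(1+y_0)^nd_n$ is decreasing, so $d_n$ changes sign at most once. Hence $\nu\leq(1+\eta)\ell/2+O(1)$, uniformly in $b\leq3/2$.

\subsubsection{Upper bound for \texorpdfstring{$b>3/2$}{b > 3/2}}

We show that $\nu$ is bounded. As in \cite{holgate}, we transfer unimodality from the mixing density, but we must also control its negative part. Let $\Delta=b/(1-\alpha)$ and $\Pi_n(x)=x^ne^{-x}/n!$. We have $G(z)=\E[e^{-(1-z)Z}]$, where $Z+\Delta$ is positive stable with Laplace transform $\exp(-\Delta s^\alpha/\alpha)$. Let $g$ be the density of $Z$ and $x_0$ its mode. Then $p_n=\int g\,\Pi_n$, and integration by parts gives $d_n=\int g'\,\Pi_n$. Hence
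\begin{equation}
\label{eq:mixture}
x_0d_n-(n+1)d_{n+1}=\int_{-\Delta}^\infty(x_0-x)g'(x)\Pi_n(x)\,dx,
\end{equation}
where $(x_0-x)g'(x)\geq0$.

Differentiating the Laplace transform shows that $(x+\Delta)g(x)=\int_0^\infty\phi(y)g(x-y)\,dy$, with $\phi(y)=by^{-\alpha}/\Gamma(2-\alpha)$. Differentiating in $x$ and using that $\phi$ is decreasing,
\[(x+\Delta)g'(x)\geq\big(\phi(x+\Delta)-1\big)g(x)\qquad(-\Delta<x\leq x_0).\]
For small $\alpha$ we have $\phi(7\Delta)\geq5/4$ for all $b>3/2$. It follows that $x_0>6\Delta$ and that $g'\geq g(0)/(16\Delta)$ on $[2\Delta,3\Delta]$. Keeping only this interval and $(-\Delta,0)$, we find that the integral in Equation \ref{eq:mixture} is at least
\[\frac{x_0g(0)}{n!}\Big(\frac{(2\Delta)^ne^{-3\Delta}}{32}-2\Delta^ne^\Delta\Big).\]
This is positive for $n\geq6\Delta+6$. In that range $n!\,d_n/x_0^n$ is decreasing, so $d_n$ changes sign at most once. This bounds $\nu$ when $b$ is bounded.

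Now let $\alpha\leq1/4$ and let $b$ exceed a large absolute constant. The errors in Equation \ref{eq:poly} are uniform in $\alpha$, and $2\eps/3\geq7/6$, so $n_0=5$ is a double record. The index $n$ of Lemma \ref{lem:ascent} satisfies $bn^{-\alpha}\leq r_n\leq2$, whence $n\geq(b/2)^4>6\Delta+7$. The PMF therefore increases on $[4,6\Delta+7]$, and $\nu$ is again bounded.

\subsection{Index tending to two}

Put $t=b\eps$, and for $z,x\in(0,1)$ define
\[\Omega(z)=\sum_{k\geq3\text{ odd}}\frac{z^k}{k(k-1)(k-2)},\qquad\psi(x)=\frac{\artanh\sqrt x}{\Omega(\sqrt x)}.\]
The denominator in the definition of $\kappa$ is $4\Omega(z)$, so $\min\psi=2\kappa$. The minimum is attained because $\psi$ diverges at both endpoints.

\subsubsection{Three estimates}

\begin{lemma}
\label{lem:psi}
For every $s>0$, the set $\{x:\psi(x)>s\}$ is covered by two intervals of total length $2\kappa/s$. Also $\kappa>9/2$.
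\end{lemma}
\begin{proof}
Write $\psi(x)=A(x)/(xB(x))$, where
\[A(x)=\sum_{j\geq0}\frac{x^j}{2j+1},\qquad B(x)=\sum_{j\geq0}\frac{x^j}{(2j+1)(2j+2)(2j+3)}.\]
The ratio of the coefficients of $A$ and $B$ increases with $j$, so $x\psi(x)$ is increasing. All nonconstant coefficients of $(1-x)A(x)$ are negative, so $(1-x)\psi(x)$ is decreasing. Let $x_*$ minimize $\psi$, and suppose $\psi(x)>s$. If $x\leq x_*$, then $x<2\kappa x_*/s$. If $x\geq x_*$, then $1-x<2\kappa(1-x_*)/s$. This proves the first claim.

For the second, $B(x)\leq B(1)=\log2-1/2<0.194$. Also
\[A(x)/x\geq x^{-1}+1/3+x/5+x^2/7+x^3/9>1.78,\]
since the middle expression decreases on $(0,1]$. Thus $2\kappa\geq1.78/0.194>9$.
\end{proof}

\begin{lemma}
\label{lem:parity}
Let $\eps\to0$ and $j\to\infty$, with $j\eps$ bounded and $z=\sqrt{2j/b}$ bounded above by a constant less than one. Then, uniformly under these bounds,
\[\frac{p_{2j+1}}{p_{2j}}\sim\frac{\tanh(t\Omega(z))}{z},\]
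and eventually $p_{2j+2}>p_{2j+1}$.
\end{lemma}
\begin{proof}
Write $G(z)=p_0e^{bz^2/2}\sum_iw_iz^i$, and let $V$ be a count variable with $\Pr(V=i)$ proportional to $w_iz^i$. It is compound Poisson, with jumps of size $k\geq3$ at rate $r_{k-1}z^k/k$. Let $\omega=j(j-1)\cdots(j-I+1)/j^I$, where $I=\lfloor V/2\rfloor$. Extracting coefficients gives the exact formula
\[\frac{p_{2j+1}}{p_{2j}}=\frac1z\,\frac{\E[\omega;\,V\text{ odd}]}{\E[\omega;\,V\text{ even}]},\qquad\text{with } 1-\frac{V^2}{j}\leq\omega\leq1.\]
The quantity $\tau=tz^3=2j\eps z$ is bounded. By Equation \ref{eq:u}, $\E[V^2]=O(\tau)$, and the total rate of odd jumps is $\lambda\sim t\Omega(z)\asymp\tau$. Hence $\Pr(V\text{ odd})=(1-e^{-2\lambda})/2\asymp\tau$ and $\Pr(V\text{ even})\geq1/2$. Replacing $\omega$ by one changes each expectation by a factor $1+O(1/j)$, and their ratio becomes $\tanh\lambda$. This proves the first claim. The second follows because $p_{2j+2}\geq bp_{2j}/(2j+2)\sim p_{2j}/z^2$.
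\end{proof}

\begin{lemma}
\label{lem:right}
For small $\eps$ and all $b\leq\eps^{-6/5}$, there are no modes beyond $m+3\eps^{-0.95}$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:tail} with $L=\lceil\eps^{-0.61}\rceil$ and $N=\lceil m+\eps^{-0.95}\rceil$. Equation \ref{eq:u} gives $r_{L+1}=o(\eps)$. Since $R_L\leq m$ and $N\leq2\eps^{-6/5}$, we have $R_L/N\leq1-\eps^{1/4}/2$. If $y=n-N\geq\eps^{-0.95}$, then $n\leq y^2$ and $1/\eps\leq y^2$. Therefore
\[\frac{2n^4}{\eps}\Big(\frac{R_L}{N}\Big)^{y/(L+1)}\leq2y^{10}\exp(-\eps^{0.86}y/4)\leq2y^{10}\exp(-y^{0.09}/4)<1.\qedhere\]
\end{proof}

\subsubsection{Lower bound}

Fix $t\in(0,2\kappa)$ and a small $\eta>0$, and let $b=t/\eps$. Then $\tanh(t\Omega(z))<z$ for all $z\in(0,1)$. By Lemma \ref{lem:parity}, for small $\eps$ every even integer in $[\eta b,(1-\eta)b]$ is a mode. Hence $\liminf\eps M(\alpha)\geq(1-2\eta)t/2$. Now let $\eta\downarrow0$ and $t\uparrow2\kappa$.

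\subsubsection{Upper bound}

We must show that $\limsup\eps\nu\leq\kappa$ along every sequence of parameters with $\eps\to0$. Passing to a subsequence, we may assume that $t\to t_\infty\in[0,\infty]$.

\textbf{Case of} $t_\infty<\infty$. Here $m=b+O(1)$, so by Lemma \ref{lem:right} there are no modes beyond $b+o(1/\eps)$. If $t_\infty=0$, this gives $\eps\nu\to0$. Otherwise fix $s\in(0,t_\infty)$ and a small $\eta>0$. By Lemma \ref{lem:parity}, eventually each mode in $[\eta b,(1-\eta)b]$ is an even integer $2j$ with $\psi(2j/b)>s$. By Lemma \ref{lem:psi} there are at most $\kappa b/s+2$ of these. There are at most $\eta b+o(1/\eps)$ other modes. Thus $\limsup\eps\nu\leq\kappa t_\infty/s+\eta t_\infty$, and we let $s\uparrow t_\infty$ and $\eta\downarrow0$.

\textbf{Case of} $t_\infty=\infty$. Fix $\xi>3$ and put $j=\lceil\xi/\eps\rceil$. In Lemma \ref{lem:parity} we have $z\to0$ and $t\Omega(z)\sim\xi z/3$. Applying the lemma at $j$ and $j-1$ gives $p_{2j+1}>p_{2j}>p_{2j-1}$ eventually. Equation \ref{eq:rec-p} gives $p_{i+2}\geq p_i$ whenever $i+2\leq b$. Hence $n_0=2j+1$ is a double record.

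Apply Lemma \ref{lem:ascent} with $K=\lceil\sigma\rceil$, and use Equation \ref{eq:center}. Since $\rho\geq1/2$, eventually $n\geq m/3$. Since $\eps m\to\infty$, this gives $\rho\to1$ and then $n\geq(1-o(1))R_K$. Consequently, for a sufficiently large constant $C$,
\[n\geq R_K-\frac{K+1}{\alpha}-\frac{3R_K}{\eps n}\geq m-C\sigma-\frac{3+o(1)}{\eps}.\]
The PMF increases strictly on $[n_0,n]$. An interval of length $l$ meets at most $l/2+2$ modes. Hence there are at most $(\xi+3/2+o(1))/\eps$ modes to the left of $m-C\sigma$.

If $b\geq\eps^{-6/5}$, Lemma \ref{lem:bulk} shows that there is only one further mode. If $b<\eps^{-6/5}$, then $\sigma=o(1/\eps)$, and Lemma \ref{lem:right} leaves room for only $o(1/\eps)$ further modes. Letting $\xi\downarrow3$ gives $\limsup\eps\nu\leq9/2$, which is less than $\kappa$ by Lemma \ref{lem:psi}. \qed

\end{document}
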